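# Tensor Train Recovery from a Weakly Correlated Start: A Sharp Threshold for the Factorization Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization approach recovers an order-$N$ tensor of low tensor train (TT) rank from linear measurements by updating its $N$ small factors. Its known guarantees, beginning with that of Qin, Wakin and Zhu, require the exact ranks and a start very close to the target, and they deteriorate polynomially in $N$. We show that closeness can be replaced by weak correlation. Let $\bar r$ bound the ranks, and let $\delta$ be the restricted isometry constant of order $4\bar r$. Let $\rho$ be the cosine of the largest angle between the row spaces of the target's unfoldings and those of an initial guess. Whenever $\rho>\delta$, a gradient sweep over the factors contracts the error by $\delta/\rho$, regardless of the order, the conditioning and any over-specification of the ranks. For $N\ge3$ this threshold is exact: if $\rho\le\delta$, no deterministic first-order method succeeds in a dimension-free number of steps. We also strengthen the theorem of Qin, Wakin and Zhu for their own algorithm and answer two of their questions. It converges linearly with over-specified ranks, under any restricted isometry constant of order $2\bar r$ below one, from a ball whose radius does not shrink with $N$. Both methods are stable under noise.

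## 1. Introduction

A tensor of order $N$ has exponentially many entries, so applications in signal processing, machine learning and quantum physics store it in a low-rank format. The tensor train (TT) format [14] writes $\mathcal X\in\mathbb R^{d_1\times\cdots\times d_N}$ as

$$\mathcal X(s_1,\dots,s_N)=X_1(s_1)X_2(s_2)\cdots X_N(s_N),\qquad X_i(s_i)\in\mathbb R^{r_{i-1}\times r_i},\quad r_0=r_N=1. \tag{1}$$

We abbreviate this to $\mathcal X=[X_1,\dots,X_N]$. The factors hold at most $N\bar d\bar r^2$ numbers, where $\bar d=\max_i d_i$ and $\bar r=\max_i r_i$.

In TT sensing one observes $y=\mathcal A(\mathcal X^\star)+\epsilon\in\mathbb R^m$, where $\mathcal A$ is linear and $\epsilon$ is noise. The factorization approach solves

$$\min\ g(X_1,\dots,X_N)=\frac1{2m}\big\|\mathcal A([X_1,\dots,X_N])-y\big\|_2^2\quad\text{s.t.}\quad\sum_sX_i(s)^\top X_i(s)=I,\ \ i<N. \tag{2}$$

Qin, Wakin and Zhu [15] proved the first convergence theorem for (2). Let $\underline\sigma$ be the least nonzero singular value among the unfoldings of $\mathcal X^\star$, and let $\kappa$ be the condition number. Their main theorem assumes the exact ranks and the restricted isometry property (RIP) of order $(N+3)\bar r$ with constant at most $4/15$. From an initial error of order $\underline\sigma/(N^2\bar r\kappa)$, Riemannian gradient descent (RGD) then converges linearly, with $O(N^2\bar r\kappa^2)$ iterations per digit. They ask whether an RIP of order $2\bar r$ suffices, and they leave the case of over-specified ranks open. Their sequel [16] lowers the RIP order to $4\bar r$, with a radius and a rate that remain polynomial in $N$.

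Other methods iterate on the tensor itself. Iterative hard thresholding (IHT) was first analyzed under an unverified assumption on the truncation step [18], and later from an initial error of order $\underline\sigma/N$ [17]. Gradient descent on the fixed-rank manifold also has local guarantees [3, 4]. For the Tucker format, Luo and Zhang [12] allow over-specified ranks and give evidence that finding a good start is computationally hard. Shao [19] studies initialization under additional sparsity.

**Challenges.** A guarantee stated in terms of distance cannot reach beyond $\underline\sigma$, because (2) can have stationary points at that distance even when $\mathcal A/\sqrt m$ is an isometry. Moreover, bounding the errors of the $N$ factors separately loses powers of $N$. Finally, the error made by linearizing (1) generally has TT rank above $2\bar r$, so an RIP of order $2\bar r$ does not apply to it directly.

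**Our contributions.** Our recovery guarantees need only upper bounds on the ranks.

- We measure an initial guess by its *overlap* $\rho\in[0,1]$ with the target. A sweep over the factors that keeps the guess as a fixed *anchor* converges at rate $\delta_{4\bar r}/\rho$ whenever $\rho>\delta_{4\bar r}$ (Theorem 2). Thus $O(\rho^{-2}N\bar d\bar r^2\log(N\bar r))$ Gaussian measurements suffice, even if the guess is nearly orthogonal to the target.
- The condition $\rho>\delta_{4\bar r}$ cannot be weakened for any deterministic first-order method with dimension-free complexity (Theorem 3). When no guess is available, a fixed list of anchors gives global recovery (Corollary 4).
- The unchanged RGD of [15] converges whenever $\delta_{2\bar r}<1$, from initial error $(1-\delta_{2\bar r})\underline\sigma/12$. For a fixed RIP constant it takes $O(N\kappa^2)$ iterations per digit (Theorem 5). The RIP order is optimal, and so are the radius and the rate up to factors depending on the RIP constant (Proposition 6).
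- Under Gaussian noise of variance $\gamma^2$, the squared-error bound for RGD improves from $O(N^5\bar d\bar r^3\kappa^2\gamma^2\log N/m)$ to $O(N\bar d\bar r^2\gamma^2\log N/m)$ (Theorem 7).

**Paper organization.** Section 2 collects definitions. Section 3 analyzes a single sweep, Section 4 treats sensing, and Section 5 concludes. Full proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product and $\circ$ for the outer product. The vectors $e_j$ form the standard basis, $M^\dagger$ is the pseudoinverse, and $C$ is an absolute constant. Throughout, $N\ge2$ and $d_i\ge2$.

## 2. Preliminaries on Tensor Trains and the Stiefel Manifold

### 2.1 Tensor Train Decomposition

The unfolding $\mathcal X^{\langle i\rangle}$ has rows indexed by $(s_1,\dots,s_i)$ and columns indexed by $(s_{i+1},\dots,s_N)$. Its rank is the $i$-th TT rank.

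Let $L(X_i)$ stack the slices $X_i(s)$ vertically, and let $R(X_i)$ place them side by side. Let $X^{\le i}$ have rows $X_1(s_1)\cdots X_i(s_i)$, and let $X^{>i}$ have columns $X_{i+1}(s_{i+1})\cdots X_N(s_N)$, with $X^{\le0}=X^{>N}=1$. Setting $Q_i=I_{d_i}\otimes X^{\le i-1}$, we have

$$X^{\le i}=Q_iL(X_i),\qquad \mathcal X^{\langle i\rangle}=Q_iL(X_i)X^{>i},\qquad \|Q_i\|\le\prod_{j<i}\|L(X_j)\|. \tag{3}$$

**Canonical form.** The factors are *left-orthogonal* if $L(X_i)^\top L(X_i)=I$ for $i<N$. Then every $Q_i$, and every $X^{\le i}$ with $i<N$, has orthonormal columns. They are *right-orthogonal* if $R(X_i)R(X_i)^\top=I$ for $i>1$. Then every $X^{>i}$ with $i\ge1$ has orthonormal rows. Successive QR decompositions produce either form [7, 14].

The target $\mathcal X^\star\ne0$ has unknown TT ranks $r_i^\star$. The algorithms use *working ranks* $r_i\ge r_i^\star$ that satisfy $r_i\le r_{i-1}d_i$ and $r_{i-1}\le d_ir_i$. One valid choice is $r_i=\min\{\bar r,\ d_1\cdots d_i,\ d_{i+1}\cdots d_N\}$. We set

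$$\underline\sigma=\min_{1\le i<N}\sigma_{r_i^\star}(\mathcal X^{\star\langle i\rangle}),\qquad\overline\sigma=\max_{1\le i<N}\|\mathcal X^{\star\langle i\rangle}\|,\qquad\kappa=\overline\sigma/\underline\sigma .$$

**Overlap with the target.** An *anchor* is a list $V=(V_2,\dots,V_N)$ of right-orthogonal factors with the working ranks. Let $S_i^\star$ be the row space of $\mathcal X^{\star\langle i\rangle}$. The *overlap* of $V$ is

$$\rho=\min_{1\le i<N}\ \min\big\{\|V^{>i}v\|_2:\ v\in S_i^\star,\ \|v\|_2=1\big\}. \tag{4}$$

For example, if all ranks are one and $\mathcal X^\star$ is a multiple of $x_1\circ\cdots\circ x_N$ with unit vectors $x_j$, then $\rho=\prod_{j\ge2}|\langle V_j,x_j\rangle|$.

Any guess $\mathcal X'$ within the working ranks supplies an anchor through its right-orthogonal form. This anchor satisfies

$$\rho^2\ \ge\ 1-\max_{1\le i<N}\|(\mathcal X'-\mathcal X^\star)^{\langle i\rangle}\|^2/\underline\sigma^2. \tag{5}$$

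Indeed, a unit vector of $S_i^\star$ equals $(\mathcal X^{\star\langle i\rangle})^\top u$ for some $u$ with $\|u\|_2\le1/\underline\sigma$, and $(\mathcal X'^{\langle i\rangle})^\top u$ lies in the row space of $V^{>i}$.

### 2.2 Stiefel Manifold

At a matrix $U$ with orthonormal columns, the tangent space is $\{Z:U^\top Z+Z^\top U=0\}$. The projection onto it is $B\mapsto B-\frac12U(U^\top B+B^\top U)$. The polar retraction $\operatorname{Retr}(M)=M(M^\top M)^{-1/2}$ satisfies, for tangent $Z$,

$$\|\operatorname{Retr}(U+Z)-U\|_F\le\|Z\|_F,\qquad\|\operatorname{Retr}(U+Z)-U-Z\|_F\le\tfrac12\|Z\|_F^2. \tag{6}$$

The first bound is [9, Lemma 1]. In the second, the left side equals $\|(I+Z^\top Z)^{1/2}-I\|_F\le\frac12\|Z^\top Z\|_F$.

## 3. Warm-up: Tensor-train Factorization in One Sweep

We begin by factorizing $\mathcal X^\star$ from a corrupted copy $\mathcal Y$. Given an anchor $V$, compute for $i=1,\dots,N$ in turn

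$$M_i=Q_i^\top\mathcal Y^{\langle i\rangle}(V^{>i})^\top,\qquad L(X_i)=\begin{cases}\operatorname{orth}(M_i),&i<N,\\ M_N,&i=N.\end{cases} \tag{7}$$

Here $Q_i$ is built from the factors already computed. The matrix $\operatorname{orth}(M_i)$ has $r_i$ orthonormal columns whose span contains the columns of $M_i$. Any such matrix will do, and a thin QR decomposition provides one. We write $\mathsf S_V(\mathcal Y)=[X_1,\dots,X_N]$ for the result, which is left-orthogonal.

The corruption is measured in the restricted norm

$$\|\mathcal Z\|_{F,k}=\max\{\langle\mathcal Z,\mathcal T\rangle:\ \|\mathcal T\|_F\le1,\ \mathcal T\text{ has TT ranks at most }k\}.$$

**Theorem 1.** *If $V$ has overlap $\rho>0$, then every tensor $\mathcal Y$ satisfies*

$$\|\mathsf S_V(\mathcal Y)-\mathcal X^\star\|_F\le\rho^{-1}\|\mathcal Y-\mathcal X^\star\|_{F,2\bar r}.$$

The bound involves neither $N$ nor the singular values of $\mathcal X^\star$. The restricted norm is essential for sensing, where the Frobenius norm of the corruption can be exponentially large. The proof is in Appendix B.

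**Proof sketch.** The computed factors split the error into $N$ orthogonal pieces. The anchor sees at least a fraction $\rho$ of each piece, and by (7) the part it sees comes entirely from the corruption. These $N$ visible parts add up to a single tensor of TT rank at most $2\bar r$, so the restricted norm is used only once.

**Connection to projector splitting and randomized rounding.** The sweep itself is known. With a random sketch it is the randomize-then-orthogonalize rounding of Al Daas et al. [1]. With $V$ taken from the current iterate it is a projector-splitting step [10, 11], and our orthogonal splitting is the one behind the tangent space formulas of [7, 11].

For matrices, Kolesnikov and Oseledets [8, Theorem 4.1] bound the error of one such step through the principal angles. This is essentially Theorem 1 for $N=2$ with an unrestricted norm. They renew $V$ at every step, and their convergence theorem requires a start within the least singular value. We keep $V$ fixed, so the iterates never need to be close to the target. Anchors that are merely correlated with the signal were used for convex phase retrieval in [2, 6].

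## 4. Low-rank Tensor-train Sensing

Write $\|\mathcal Z\|_{\mathcal A}=\|\mathcal A(\mathcal Z)\|_2/\sqrt m$. The RIP constant $\delta_k$ is the least number such that

$$(1-\delta_k)\|\mathcal Z\|_F^2\le\|\mathcal Z\|_{\mathcal A}^2\le(1+\delta_k)\|\mathcal Z\|_F^2$$

for all $\mathcal Z$ with TT ranks at most $k$. If $\mathcal A$ has independent standard Gaussian entries, then $\delta_k\le\delta$ with probability at least $1-p$ once

$$m\ge C\delta^{-2}\max\{N\bar dk^2\log(Nk),\ \log(1/p)\}. \tag{8}$$

See [18] and [15, Section 4]. In Sections 4.1 and 4.2 we take $\epsilon=0$.

### 4.1 Exact Recovery from a Weak Anchor

Fix an anchor $V$. Start from any $\mathcal X^{(0)}$ with TT ranks at most $\bar r$, for instance zero, and iterate

$$\mathcal X^{(t+1)}=\mathsf S_V\Big(\mathcal X^{(t)}-\tfrac1m\mathcal A^*\big(\mathcal A(\mathcal X^{(t)})-y\big)\Big). \tag{9}$$

The argument of $\mathsf S_V$ is never formed. To see this, represent

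$$\mathcal X^{(t)}+[X_1^{(t+1)},\dots,X_{i-1}^{(t+1)},W,V_{i+1},\dots,V_N]$$

by block factors of ranks at most $2\bar r$. The part of $M_i$ that involves the data is minus the partial gradient of $g$ with respect to the block $W$ at $W=0$. A sweep therefore consists of $N$ partial gradients and small matrix operations on the factors.

**Theorem 2.** *Suppose that the overlap of $V$ satisfies $\rho>\delta_{4\bar r}$. Then the iterates (9) obey*

$$\|\mathcal X^{(t+1)}-\mathcal X^\star\|_F\le\frac{\delta_{4\bar r}}{\rho}\,\|\mathcal X^{(t)}-\mathcal X^\star\|_F\qquad\text{for all }t\ge0.$$

The proof is in Appendix B. By (5), the hypothesis holds for every guess at distance less than $(1-\delta_{4\bar r}^2)^{1/2}\underline\sigma$, even when distance is measured in the spectral norms of the unfoldings. It also holds far outside that ball. By (8), an overlap $\rho$ calls for only $O(\rho^{-2}N\bar d\bar r^2\log(N\bar r))$ measurements, so an inverse polynomial overlap still gives polynomial sample complexity.

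**Sharpness of the threshold.** A *first-order method of rank $k$* is given the anchor, the dimensions, $\rho$ and $\delta$. It adaptively queries the value and all partial gradients of $g$ at lists of factors with ranks at most $k$, which need not be orthogonal. It then outputs such a list. Iteration (9) is a method of rank $2\bar r$ with $N$ queries per sweep.

**Theorem 3.** *Let $N\ge3$ and $0<\rho\le\delta<1$, and let $d_1=\dots=d_N=d\ge(t+1)k^2+2$. For every deterministic first-order method of rank $k$ making at most $t$ queries, there are a unit rank-one target, an anchor of overlap $\rho$, and an operator with RIP constants at most $\delta$ at every order, for which the output is orthogonal to the target.*

The proof is in Appendix C. Above the threshold, the number of queries needed for a given accuracy does not depend on $d$. At or below it, even weak recovery needs $\Omega(d/k^2)$ queries.

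The proof uses a resisting oracle [13]. The operator follows the idea of Zhang and Zhang [21], who showed that a point can be a spurious critical point of symmetric matrix sensing exactly when the RIP constant reaches the cosine of a certain angle.

**Initialization.** Section 4.1 of [15] states that the TT-SVD of $\frac1m\mathcal A^*(y)$ lies within $\delta_{3\bar r}(1+\sqrt{N-1})\|\mathcal X^\star\|_F$ of the target. We do not use this bound, because it is false as stated; Appendix F gives a counterexample. The local theorems of [15] are not affected. Since Theorem 2 asks so little of the anchor, it yields a different global guarantee from the RIP alone.

**Corollary 4.** *For $\eta\in(0,1)$ there is a list of at most $(3/\eta)^{N\bar d\bar r^2}$ anchors, depending only on $\eta$, the dimensions and the working ranks, with the following property. Suppose that $\delta_{4\bar r}\le\frac12(1-\eta^2)^{N/2}$. Run $t$ iterations of (9) from zero with each anchor, and let $\widehat{\mathcal X}$ be the result of least loss. Then, for every target,*

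$$\|\widehat{\mathcal X}-\mathcal X^\star\|_F\le\sqrt3\cdot2^{-t}\|\mathcal X^\star\|_F .$$

The proof is in Appendix D. The choice $\eta=N^{-1/2}$ needs only $\delta_{4\bar r}\le1/4$.

Alternatively, fix $\bar d$, $\bar r$ and any $c>0$, and let $n=d_1\cdots d_N$ be the size of one measurement tensor. For large $N$, a small constant $\eta$ gives recovery of all targets from $n^c$ Gaussian measurements. The number of arithmetic operations is polynomial in $n$ and does not depend on $\kappa$.

### 4.2 Exact Recovery by RGD with Unknown Ranks

We now return to the algorithm of [15]. For $i<N$, let $G_i$ be the projection of $\nabla_{L(X_i)}g$ onto the tangent space at $L(X_i)$, and let $G_N=\nabla_{L(X_N)}g$. One step of RGD is

$$L(X_i^+)=\operatorname{Retr}\big(L(X_i)-\mu\overline\sigma^{-2}G_i\big)\ \ (i<N),\qquad L(X_N^+)=L(X_N)-\mu G_N. \tag{10}$$

**Theorem 5.** *Let $\delta=\delta_{2\bar r}<1$ and $0<\mu\le1/(3N)$. Start (10) from left-orthogonal factors with any working ranks $r_i\ge r_i^\star$, such that*

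$$\|\mathcal X^{(0)}-\mathcal X^\star\|_F\le(1-\delta)\underline\sigma/12 .$$

*Then each step multiplies $g$ by at most $q=1-\dfrac{(1-\delta)\mu}{10\kappa^2}$, and*

$$\|\mathcal X^{(t)}-\mathcal X^\star\|_F^2\le\frac{1+\delta}{1-\delta}\,q^t\,\|\mathcal X^{(0)}-\mathcal X^\star\|_F^2 .$$

*The factors converge linearly to a factorization of $\mathcal X^\star$.*

The proof is in Appendix E. It remains valid if $\overline\sigma$ is replaced by any upper bound, both in (10) and in $\kappa$.

**Proof sketch.** Even with surplus ranks, a short straight segment joins the current factors to an exact factorization, in a direction tangent to the constraints (Lemma 9). Along this segment the tensor is a polynomial $\mathcal F(z)$. We need to bound its nonlinear part, which can have large rank. For complex $z$, the imaginary part of $\mathcal F(z)$ has TT rank at most $2\bar r$. Integrating the RIP around a circle therefore controls all the coefficients at once (Lemma 10). This gives a Polyak–Łojasiewicz inequality.

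It is known that unbalanced factors can preserve linear convergence under over-specification for matrices [20]. Smooth parameterizations of bounded-rank tensor sets are studied in [5].

**Proposition 6.** *Theorem 5 is optimal in the following respects.*

*(a) For every $\bar r$, it becomes false if $\delta_{2\bar r}$ is replaced by $\delta_{2\bar r-1}$.*

*(b) Even when $\delta=0$, RGD can have a fixed point at distance $\underline\sigma$ from the target.*

*(c) For all $N\ge5$ and $\kappa\ge1$ there is an instance with $\delta=0$ such that, for every $\mu>0$ and every $t\ge1$,*

$$\limsup_{\mathcal X^{(0)}\to\mathcal X^\star}\frac{\|\mathcal X^{(t)}-\mathcal X^\star\|_F}{\|\mathcal X^{(0)}-\mathcal X^\star\|_F}\ge\Big(1-\frac4{(N-1)\kappa^2}\Big)^t .$$

The proof is in Appendix F.

**Comparison with earlier guarantees.** In the table, the RIP constant is bounded away from its limit by a fixed ratio, and constants are suppressed.

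| Result | RIP order | Requirement on the start | Iterations per digit | Ranks needed |
|---|---|---|---|---|
| RGD [15] | $(N+3)\bar r$ | error $\underline\sigma/(N^2\bar r\kappa)$ | $N^2\bar r\kappa^2$ | exact |
| RGD [16] | $4\bar r$ | error polynomially small in $N$ | polynomial in $N$ | exact |
| IHT on the full tensor [17] | $4\bar r$ | error $\underline\sigma/N$ | $1$ | exact |
| RGD, Theorem 5 | $2\bar r$ | error $\underline\sigma$ | $N\kappa^2$ | upper bounds |
| Anchored sweeps, Theorem 2 | $4\bar r$ | overlap above $\delta_{4\bar r}$ | $1$ | upper bounds |

### 4.3 Recovery Guarantee for Noisy Measurements

Noise enters only through $\zeta=\|\frac1m\mathcal A^*(\epsilon)\|_{F,2\bar r}$.

**Theorem 7.** *Let $y=\mathcal A(\mathcal X^\star)+\epsilon$.*

*(a) If $\rho>\delta_{4\bar r}$, the iterates (9) satisfy*

$$\|\mathcal X^{(t)}-\mathcal X^\star\|_F\le\Big(\frac{\delta_{4\bar r}}\rho\Big)^t\|\mathcal X^{(0)}-\mathcal X^\star\|_F+\frac\zeta{\rho-\delta_{4\bar r}} .$$

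*(b) Let $\delta$, $\mu$ and $q$ be as in Theorem 5, and suppose that*

$$\sqrt2\,\|\mathcal X^{(0)}-\mathcal X^\star\|_F+\frac{2\zeta}{\sqrt{1-\delta}}\le\frac{(1-\delta)\underline\sigma}8 .$$

*Then the iterates (10) satisfy*

$$\|\mathcal X^{(t)}-\mathcal X^\star\|_F\le\sqrt{\frac{1+\delta}{1-\delta}}\;q^{t/2}\|\mathcal X^{(0)}-\mathcal X^\star\|_F+\frac{7\zeta}{1-\delta}.$$

*(c) Fix $\mathcal A$ with $\delta_{2\bar r}<1$, and let $\epsilon$ have independent centered Gaussian entries of variance $\gamma^2$. With probability at least $1-N^{-N\bar d\bar r^2}$,*

$$\zeta^2\le C\gamma^2N\bar d\bar r^2\log N/m .$$

Parts (a) and (c) are proved in Appendix B, and part (b) in Appendix E. Part (a) needs no assumption on the signal-to-noise ratio.

For fixed $\delta$ and $\rho$, the limiting squared error has the order that Qin and Zhu [17] obtain for the global least-squares minimizer. When the mode sizes are comparable and the ranks are comparable, it is within a factor $\log N$ of their minimax lower bound $\gamma^2\sum_id_ir_{i-1}r_i/m$ for $N\ge3$.

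## 5. Conclusion and Outlook

The factorization approach does not need a start close to the target. An overlap above the RIP constant suffices, and for $N\ge3$ this is the exact threshold for dimension-free deterministic first-order recovery. Near the target, ordinary RGD works under the minimal RIP order and without knowledge of the exact ranks.

**Extension to a smaller RIP order.** Theorem 2 uses order $4\bar r$, while Theorem 5 uses order $2\bar r$ but is local. We do not know whether weak overlap suffices at order $2\bar r$.

**Extension to cheaper anchors.** The list in Corollary 4 is exponential in $N\bar d\bar r^2$. The hardness evidence in [12] suggests that no efficient general replacement exists at nearly optimal sample size. Structured measurements or side information may, however, supply a weak anchor cheaply.

## Appendix A. Technical tools used in the proofs

Fix left-orthogonal factors with the working ranks, and put $\mathcal X=[X_1,\dots,X_N]$ and $\mathcal E=\mathcal X-\mathcal X^\star$. Let $K_i=I-L(X_i)L(X_i)^\top$ for $i<N$, and let $K_N=I$. Define operators $\Pi_i$ on tensors by

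$$(\Pi_i\mathcal Z)^{\langle i\rangle}=Q_iK_iQ_i^\top\mathcal Z^{\langle i\rangle}.$$

The first lemma is standard [7, 11].

**Lemma 8.** *(i) The $\Pi_i$ are mutually orthogonal projections that sum to the identity. Moreover $\Pi_i\mathcal X=0$ for $i<N$.*

*(ii) For any factors $W_i$ and $V_i$ with the working ranks, the tensor $\sum_i[X_1,\dots,X_{i-1},W_i,V_{i+1},\dots,V_N]$ has TT ranks at most $2\bar r$.*

*Proof.* (i) For $0\le i<N$, let $P_i$ multiply the $i$-th unfolding on the left by $X^{\le i}(X^{\le i})^\top$. Thus $P_0$ is the identity. On the $i$-th unfolding, $P_{i-1}$ acts as $Q_iQ_i^\top$. By (3), the $P_i$ are orthogonal projections with decreasing ranges, and each range contains $\mathcal X$. The claims follow because $\Pi_i=P_{i-1}-P_i$ for $i<N$ and $\Pi_N=P_{N-1}$.

(ii) In the $k$-th unfolding, the terms with $i\le k$ have rows in the row space of $V^{>k}$. The other terms have columns in the column space of $X^{\le k}$. ∎

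**Lemma 9.** *Suppose that $\theta=\|\mathcal E\|_F/\underline\sigma<1$. There are factors $W_i$ with $L(X_i)^\top L(W_i)=0$ for $i<N$ such that $[X_1+W_1,\dots,X_N+W_N]=\mathcal X^\star$ and*

$$(1-\theta^2)\underline\sigma^2\sum_{i<N}\|W_i\|_F^2+\|W_N\|_F^2\le\|\mathcal E\|_F^2 .$$

*Proof.* Take left-orthogonal factors $X_i^\star$ of $\mathcal X^\star$ with the true ranks $r_i^\star$. For $1\le i<N$, the matrix $X^{\star>i}$ has full row rank and the same nonzero singular values as $\mathcal X^{\star\langle i\rangle}$. Hence

$$\|MX^{\star>i}\|_F\ge\underline\sigma\|M\|_F\quad\text{for every }M. \tag{11}$$

Define

$$C_i=(X^{\le i})^\top X^{\star\le i}\quad(0\le i<N),\qquad B_i=Q_i^\top X^{\star\le i}=(I\otimes C_{i-1})L(X_i^\star)\quad(1\le i\le N).$$

Then $C_0=1$, and $C_i=L(X_i)^\top B_i$ for $1\le i<N$. We also have

$$(X^{\star\le i}-X^{\le i}C_i)X^{\star>i}=-\big(I-X^{\le i}(X^{\le i})^\top\big)\mathcal E^{\langle i\rangle}.$$

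By (11), the matrix $X^{\star\le i}-X^{\le i}C_i$ has norm at most $\theta$. Its Gram matrix is $I-C_i^\top C_i$. Therefore $C_i^\dagger C_i=I$ and $\|C_i^\dagger\|^2\le1/(1-\theta^2)$.

Set

$$L(W_i)=K_iB_iC_i^\dagger\quad(i<N),\qquad L(W_N)=B_N-L(X_N).$$

For $i<N$ we get $L(X_i)^\top L(W_i)=0$ and $L(X_i+W_i)C_i=B_i$. In terms of slices,

$$(X_i+W_i)(s)\,C_i=C_{i-1}X_i^\star(s)\quad(i<N),\qquad(X_N+W_N)(s)=C_{N-1}X_N^\star(s).$$

Applying these identities from right to left gives $[X_1+W_1,\dots,X_N+W_N]=\mathcal X^\star$.

Finally, $(\Pi_i\mathcal E)^{\langle i\rangle}=-Q_iK_iB_iX^{\star>i}$ for $i<N$. By (11), this gives $\|\Pi_i\mathcal E\|_F^2\ge(1-\theta^2)\underline\sigma^2\|W_i\|_F^2$. Also $(\Pi_N\mathcal E)^{\langle N\rangle}=-Q_NL(W_N)$. Summing over $i$ and using Lemma 8(i) proves the bound. ∎

**Lemma 10.** *Assume that $\delta_{2\bar r}\le1$, that $L(X_i)^\top L(W_i)=0$ for $i<N$, and that $\sum_{i<N}\|W_i\|_F^2\le w^2$ with $0<w<1$. Expand*

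$$\mathcal F(z)=[X_1+zW_1,\dots,X_N+zW_N]=\sum_{k=0}^Nz^k\mathcal F_k .$$

*Then*

$$\|\mathcal F_k\|_F\le w^{k-1}\|\mathcal F_1\|_F\quad(k\ge1),\qquad\sum_{k\ge2}\|\mathcal F_k\|_{\mathcal A}\le\frac{2\sqrt2\,w}{1-w^2}\|\mathcal F_1\|_F .$$

*Proof.* Let $F_{k,i}$ be the coefficient of $z^k$ in $(X+zW)^{>i}$. For $1\le i<N$ and $k\ge1$, the matrix $F_{k,i-1}$ is a reshaping of $L(X_i)F_{k,i}+L(W_i)F_{k-1,i}$. The two terms are orthogonal, so

$$\|F_{k,i-1}\|_F^2=\|F_{k,i}\|_F^2+\|L(W_i)F_{k-1,i}\|_F^2 .$$

In particular $\|F_{k,i}\|_F\le\|F_{k,0}\|_F=\|\mathcal F_k\|_F$. For $k\ge2$ we have $F_{k,N-1}=0$, and summing over $i$ gives $\|\mathcal F_k\|_F^2\le w^2\|\mathcal F_{k-1}\|_F^2$. This proves the first claim.

Now let $z$ be complex. Replace each slice $A+\mathrm iB$ by the real matrix $\left(\begin{smallmatrix}A&B\\-B&A\end{smallmatrix}\right)$. This substitution respects products. Hence each entry of $\operatorname{Im}\mathcal F(z)$ is the $(1,2)$ entry of a product of real slices of doubled size, and $\operatorname{Im}\mathcal F(z)$ has TT ranks at most $2\bar r$.

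For $1<\tau<1/w$, apply the upper RIP bound to

$$\operatorname{Im}\mathcal F(\tau e^{\mathrm i\phi})=\sum_{k\ge1}\tau^k\sin(k\phi)\,\mathcal F_k$$

and integrate over $\phi\in[0,2\pi]$. Since the sines are orthogonal,

$$\sum_{k\ge1}\tau^{2k}\|\mathcal F_k\|_{\mathcal A}^2\le2\sum_{k\ge1}\tau^{2k}\|\mathcal F_k\|_F^2\le\frac{2\tau^2\|\mathcal F_1\|_F^2}{1-\tau^2w^2}.$$

We have $\sum_{k\ge2}\tau^{-2k}\le1/(\tau^2(\tau^2-1))$, so the Cauchy–Schwarz inequality gives

$$\Big(\sum_{k\ge2}\|\mathcal F_k\|_{\mathcal A}\Big)^2\le\frac{2\|\mathcal F_1\|_F^2}{(\tau^2-1)(1-\tau^2w^2)}.$$

Choosing $\tau^2=(1+w^{-2})/2$ proves the second claim. ∎

From now on, $\mathcal H=\frac1m\mathcal A^*\mathcal A$ and $\mathcal B=\frac1m\mathcal A^*(\epsilon)$.

## Appendix B. Proofs of Theorems 1, 2, 7(a) and 7(c)

**Proof of Theorem 1.** Let $\mathcal X=\mathsf S_V(\mathcal Y)$, and build the $\Pi_i$ from its factors. Define $\Lambda_i$ by

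$$(\Lambda_i\mathcal Z)^{\langle i\rangle}=Q_iK_iQ_i^\top\,\mathcal Z^{\langle i\rangle}\,(V^{>i})^\top V^{>i}.$$

Each $\Lambda_i$ is an orthogonal projection whose range lies in that of $\Pi_i$. Hence $\Lambda=\sum_i\Lambda_i$ is an orthogonal projection. By (3), $\Lambda_i\mathcal Z$ has the form $[X_1,\dots,X_{i-1},W_i,V_{i+1},\dots,V_N]$. By Lemma 8(ii), the range of $\Lambda$ consists of tensors of TT rank at most $2\bar r$. Thus

$$\|\Lambda\mathcal Z\|_F\le\|\mathcal Z\|_{F,2\bar r}\quad\text{for every }\mathcal Z. \tag{12}$$

For $i<N$, the sweep ensures $K_iM_i=0$, so $\Lambda_i\mathcal Y=0=\Lambda_i\mathcal X$. Its last step gives $\Lambda_N\mathcal Y=\mathcal X=\Lambda_N\mathcal X$. Therefore

$$\Lambda\mathcal E=\Lambda(\mathcal Y-\mathcal X^\star). \tag{13}$$

For $i<N$ we have $\Pi_i\mathcal E=-\Pi_i\mathcal X^\star$, so every row of $(\Pi_i\mathcal E)^{\langle i\rangle}$ lies in $S_i^\star$. By (4), $\|\Lambda_i\mathcal E\|_F\ge\rho\|\Pi_i\mathcal E\|_F$. This also holds for $i=N$, since $\Lambda_N=\Pi_N$. Summing squares gives $\|\Lambda\mathcal E\|_F\ge\rho\|\mathcal E\|_F$. Together with (12) and (13), this proves the theorem. ∎

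**Proof of Theorems 2 and 7(a).** Let $\mathcal Z$ and $\mathcal T$ be unit tensors with TT ranks at most $2\bar r$. Applying the RIP to $\mathcal Z\pm\mathcal T$ and polarizing gives $|\langle(I-\mathcal H)\mathcal Z,\mathcal T\rangle|\le\delta_{4\bar r}$.

The error $\mathcal E^{(t)}=\mathcal X^{(t)}-\mathcal X^\star$ has TT ranks at most $2\bar r$. The argument $\mathcal Y$ of the sweep in (9) satisfies $\mathcal Y-\mathcal X^\star=(I-\mathcal H)\mathcal E^{(t)}+\mathcal B$. Theorem 1 yields

$$\rho\|\mathcal E^{(t+1)}\|_F\le\delta_{4\bar r}\|\mathcal E^{(t)}\|_F+\zeta .$$

For $\zeta=0$ this is Theorem 2. Iterating it gives Theorem 7(a). ∎

**Proof of Theorem 7(c).** This is the net argument of [15, Appendix E]. By (3) and zero-padding of left-orthogonal forms, $\zeta$ is the maximum of $\langle\mathcal B,[T_1,\dots,T_N]\rangle$ over factors with inner dimensions $2\bar r$ and $\|L(T_i)\|\le1$.

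Take a $1/(2N)$-net of each of these $N$ unit balls. The product net has at most $(4N+1)^{4N\bar d\bar r^2}$ points. By multilinearity, $\zeta$ is at most twice the maximum over the net. Each value on the net is a centered Gaussian of variance at most $2\gamma^2/m$. A union bound completes the proof. ∎

## Appendix C. Proof of Theorem 3

Give the method the rank-one anchor $V_j=e_1$, and answer its queries using

$$g_0(X_1,\dots,X_N)=\tfrac12\big(\|[X_1,\dots,X_N]\|_F^2+1-\rho^2\big).$$

We construct an instance that gives the same answers.

A factor $X_j$ has at most $k^2$ fibers $(X_j(s)_{ab})_{s\le d}\in\mathbb R^d$. Let $U_j$ be spanned by $e_1$ and the fibers of the $j$-th factors of all queries and of the output. Then $\dim U_j\le(t+1)k^2+1<d$. Choose unit vectors $z_j\perp U_j$ for $j=1,2,3$. For $j=2,3$ put $x_j=\sqrt\rho\,e_1+\sqrt{1-\rho}\,z_j$, and define

$$\mathcal X^\star=z_1\circ x_2\circ x_3\circ e_1\circ\cdots\circ e_1,\qquad\mathcal U=z_1\circ e_1\circ\cdots\circ e_1 .$$

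The anchor has overlap $\rho$, and $\langle\mathcal X^\star,\mathcal U\rangle=\rho$.

Let $\mathcal O$ exchange the unit tensors $\mathcal X^\star$ and $\mathcal U$ and vanish on the orthogonal complement of their span. This operator is symmetric and has norm one. Take $m=d^N$ and

$$\mathcal A=\sqrt m\,(I-\rho\,\mathcal O)^{1/2}.$$

All RIP constants of $\mathcal A$ are at most $\rho\le\delta$, and $\mathcal H\mathcal X^\star=\mathcal X^\star-\rho\,\mathcal U$.

Every queried tensor $\mathcal X$ lies in $U_1\otimes\cdots\otimes U_N$. It is therefore orthogonal to $\mathcal X^\star$ and $\mathcal U$, and $\mathcal H\mathcal X=\mathcal X$. It follows that $g=\frac12\langle\mathcal X-\mathcal X^\star,\mathcal H(\mathcal X-\mathcal X^\star)\rangle$ equals $g_0$ at the query.

The derivatives of $g$ and $g_0$ in a direction $W_i$ differ by

$$-\langle\mathcal X^\star-\rho\,\mathcal U,\ [X_1,\dots,W_i,\dots,X_N]\rangle .$$

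The first tensor is a sum of three outer products, each containing at least two of $z_1,z_2,z_3$. In the second tensor, all mode-$j$ fibers lie in $U_j$ for every $j\ne i$. The inner product therefore vanishes.

By induction over the queries, the method behaves identically on $g$ and $g_0$. Its output lies in $U_1\otimes\cdots\otimes U_N$ and is orthogonal to $\mathcal X^\star$. ∎

## Appendix D. Proof of Corollary 4

For each $i\ge2$, choose an $\eta$-net in spectral norm within the set of $r_{i-1}\times d_ir_i$ matrices with orthonormal rows. By the volume bound, $(3/\eta)^{\bar d\bar r^2}$ points suffice. The list consists of all anchors for which every $R(V_i)$ belongs to its net.

We choose $V_N,\dots,V_2$ in this order. Let $S_i$ be the row space of $V^{>i}$, and let $\rho_i=(1-\eta^2)^{(N-i)/2}$. We maintain the following claim: projecting any vector of $S_i^\star$ onto $S_i$ retains at least a fraction $\rho_i$ of its norm. It holds for $i=N$, where $S_N=S_N^\star=\mathbb R$.

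Assume the claim for $i$. Fixing $s_i$ in a row of $\mathcal X^{\star\langle i-1\rangle}$ gives a row of $\mathcal X^{\star\langle i\rangle}$, so $S_{i-1}^\star\subseteq\mathbb R^{d_i}\otimes S_i^\star$. Hence projection onto $\mathbb R^{d_i}\otimes S_i$ retains a fraction $\rho_i$ of the norm of each vector of $S_{i-1}^\star$. The image of $S_{i-1}^\star$ has dimension at most $r_{i-1}\le d_ir_i$, so it lies in some $r_{i-1}$-dimensional subspace $S'\subseteq\mathbb R^{d_i}\otimes S_i$.

The vectors $e_s$ and the rows of $V^{>i}$ give an orthonormal basis of $\mathbb R^{d_i}\otimes S_i$. In this basis, $S'$ is the row space of a matrix with orthonormal rows, and $S_{i-1}$ is the row space of $R(V_i)$. Choose $R(V_i)$ in the net within $\eta$ of that matrix. Each unit vector of $S'$ is then within $\eta$ of $S_{i-1}$, so its projection has norm at least $\sqrt{1-\eta^2}$. Composing the two projections proves the claim for $i-1$.

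The resulting anchor has overlap at least $(1-\eta^2)^{N/2}\ge2\delta_{4\bar r}$. By Theorem 2, its run has error at most $2^{-t}\|\mathcal X^\star\|_F$. Since $\delta_{2\bar r}\le1/2$, any run with no larger loss has at most $\sqrt3$ times that error. ∎

## Appendix E. Proofs of Theorems 5 and 7(b)

Put $\alpha=1-\delta$ and $\nu=\zeta/\sqrt\alpha$. At the current iterate, define

$$u=\|\mathcal E\|_{\mathcal A},\qquad\Phi=\tfrac12u^2-\langle\mathcal B,\mathcal E\rangle,\qquad\mathcal G=\mathcal H\mathcal E-\mathcal B .$$

The function $\Phi$ differs from $g$ by a constant, and $\mathcal G$ is its gradient with respect to the tensor. The RIP gives $\|\mathcal E\|_F\le u/\sqrt\alpha$. Hence $|\langle\mathcal B,\mathcal E\rangle|\le\nu u$, and

$$(u-\nu)^2\le2\Phi+\nu^2\le(u+\nu)^2. \tag{14}$$

For a list of factors $W$, let $J(W)=\sum_i[X_1,\dots,W_i,\dots,X_N]$. Define

$$\|W\|_\sigma^2=\overline\sigma^2\sum_{i<N}\|W_i\|_F^2+\|W_N\|_F^2,\qquad\Gamma^2=\overline\sigma^{-2}\sum_{i<N}\|G_i\|_F^2+\|G_N\|_F^2 .$$

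If $W$ is tangent to the constraints, then

$$\langle\mathcal G,J(W)\rangle=\sum_i\langle G_i,L(W_i)\rangle,\qquad\text{so}\qquad|\langle\mathcal G,J(W)\rangle|\le\Gamma\|W\|_\sigma. \tag{15}$$

The hypothesis of either theorem implies $u_0+2\nu\le\alpha\underline\sigma/8$, where $u_t$ is the value of $u$ at iteration $t$. In particular $\zeta\le\underline\sigma/16$. We analyze one step under the condition

$$u\le\alpha\underline\sigma/8, \tag{16}$$

which we verify afterwards.

**Lower bound on the gradient.** By (16), $\theta=\|\mathcal E\|_F/\underline\sigma\le\sqrt\alpha/8$. The list $W$ of Lemma 9 is tangent and satisfies

$$\sum_{i<N}\|W_i\|_F^2\le\frac\alpha{63},\qquad\|W\|_\sigma\le1.01\,\kappa\|\mathcal E\|_F\le\frac{1.01\,\kappa u}{\sqrt\alpha}.$$

Apply Lemma 10 with $w=\sqrt{\alpha/63}<0.126$. Here $\mathcal F_1=J(W)$. Since $\mathcal F(1)=\mathcal X^\star$, we have $\mathcal E+\mathcal F_1=-\sum_{k\ge2}\mathcal F_k$.

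The first bound of the lemma gives $\|\mathcal F_1\|_F\le\|\mathcal E\|_F+\frac w{1-w}\|\mathcal F_1\|_F$, and hence $\|\mathcal F_1\|_F\le1.2\|\mathcal E\|_F$. The second bound then gives

$$\|\mathcal E+\mathcal F_1\|_{\mathcal A}\le0.44\sqrt\alpha\,\|\mathcal E\|_F\le u/2 .$$

By Lemma 8(ii), $\mathcal F_1$ has TT ranks at most $2\bar r$, so $|\langle\mathcal B,\mathcal F_1\rangle|\le1.2\,\nu u$. Therefore

$$-\langle\mathcal G,\mathcal F_1\rangle=u^2-\langle\mathcal H\mathcal E,\mathcal E+\mathcal F_1\rangle+\langle\mathcal B,\mathcal F_1\rangle\ge\tfrac12u^2-1.2\,\nu u .$$

With (15), this yields $u\le2.02\,\kappa\Gamma/\sqrt\alpha+2.4\,\nu$. By (14),

$$\Phi\le\tfrac12(u+\nu)^2\le\frac{5\kappa^2}\alpha\Gamma^2+12\nu^2. \tag{17}$$

**Descent.** Let $L(Z_i)=-\mu\overline\sigma^{-2}G_i$ for $i<N$ and $L(Z_N)=-\mu G_N$. By (15), $\langle\mathcal G,J(Z)\rangle=-\mu\Gamma^2$.

Put $a_i=\overline\sigma\|Z_i\|_F$ for $i<N$, $a_N=\|Z_N\|_F$ and $a=\sum_ia_i$. Then $a^2\le N\mu^2\Gamma^2$. Let $\Delta_i=X_i^+-X_i$, so that $\Delta_N=Z_N$. For $j<N$,

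$$\|X^{>j}\|=\|\mathcal X^{\langle j\rangle}\|\le\overline\sigma+\|\mathcal E\|_F\le\tfrac98\overline\sigma .$$

Telescoping, together with (3) and (6), gives

$$\mathcal X^+-\mathcal X=\sum_j[X_1^+,\dots,X_{j-1}^+,\Delta_j,X_{j+1},\dots,X_N],\qquad\|\mathcal X^+-\mathcal X\|_F\le\tfrac98a .$$

Telescoping the first $j-1$ factors once more,

$$\begin{aligned}\mathcal X^+-\mathcal X-J(Z)={}&\sum_{j<N}[X_1,\dots,X_{j-1},\Delta_j-Z_j,X_{j+1},\dots,X_N]\\&+\sum_{i<j}[X_1^+,\dots,X_{i-1}^+,\Delta_i,X_{i+1},\dots,X_{j-1},\Delta_j,X_{j+1},\dots,X_N].\end{aligned}$$

Each summand has TT ranks at most $\bar r$. By (3) and (6), the Frobenius norms of the summands add up to at most

$$\frac9{8\overline\sigma}\Big(\frac12\sum_ja_j^2+\sum_{i<j}a_ia_j\Big)=\frac{9a^2}{16\overline\sigma}.$$

For any $\mathcal T$ with TT ranks at most $\bar r$,

$$|\langle\mathcal G,\mathcal T\rangle|\le(\sqrt2\,u+\zeta)\|\mathcal T\|_F\le\tfrac14\overline\sigma\|\mathcal T\|_F .$$

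Since $\Phi$ is quadratic in the tensor and $\mu\le1/(3N)$, we conclude that

$$\begin{aligned}\Phi^+&=\Phi+\langle\mathcal G,\mathcal X^+-\mathcal X\rangle+\tfrac12\|\mathcal X^+-\mathcal X\|_{\mathcal A}^2\\&\le\Phi-\mu\Gamma^2+\tfrac9{64}a^2+\tfrac{81}{64}a^2\ \le\ \Phi-\tfrac\mu2\Gamma^2.\end{aligned} \tag{18}$$

**Proof of (16).** The condition holds at $t=0$. If it holds at all earlier iterations, then (18) gives $\Phi_t\le\Phi_0$. By (14), $u_t\le u_0+2\nu\le\alpha\underline\sigma/8$.

**Contraction.** Combining (17) and (18) gives $\Phi_{t+1}-12\nu^2\le q(\Phi_t-12\nu^2)$. By (14),

$$(u_t-\nu)^2\le q^t(u_0+\nu)^2+25\nu^2,\qquad\text{so}\qquad u_t\le q^{t/2}u_0+7\nu .$$

The RIP converts this into Theorem 7(b).

When $\epsilon=0$ we have $\nu=0$ and $\Phi=g$, which gives the two bounds in Theorem 5. Moreover, (6) and (18) give $\|\Delta^{(t)}\|_\sigma\le\mu\Gamma_t\le\sqrt{2\mu\Phi_t}$. This decays geometrically, so the factors converge linearly, and their limit represents $\mathcal X^\star$. ∎

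## Appendix F. Proof of Proposition 6 and a counterexample for spectral initialization

**Part (a).** Take $N=2$ and $d_1=d_2=2\bar r$. With blocks of size $\bar r$, let

$$\mathcal X^\star=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad\mathcal X_s=\begin{pmatrix}I&sI\\sI&s^2I\end{pmatrix}.$$

Both have rank $\bar r$. Let $\mathcal D_s$ be $\mathcal X_s-\mathcal X^\star$ normalized in Frobenius norm, and let $\mathcal A/\sqrt m$ project onto the orthogonal complement of $\mathcal D_s$. Then

$$\delta_{2\bar r-1}=1-\sigma_{2\bar r}^2(\mathcal D_s)\longrightarrow1-\frac1{2\bar r}\qquad(s\to0).$$

For small $s\ne0$, the point $\mathcal X_s\ne\mathcal X^\star$ therefore lies within the stated radius. It has zero loss, so RGD stays there.

**Part (b).** Take $\mathcal H=I$ and $\mathcal X^\star=e_1\circ\cdots\circ e_1$. Any rank-one left-orthogonal factors with $X_1=e_2$ and $X_N=0$ have vanishing partial gradients. They represent the zero tensor, at distance $1=\underline\sigma$.

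**Part (c).** Take $\mathcal H=I$, $d_i=3$ and $r_i=r_i^\star=2$ for $0<i<N$. Let $L(X_1^\star)=[e_1\ e_2]$. For $1<i<N$ let $X_i^\star(1)=I_2$, and let $X_N^\star(1)=e_1$ and $X_N^\star(2)=e_2/\kappa$. All other slices are zero. Every unfolding has nonzero singular values $1$ and $1/\kappa$, so $\overline\sigma=1$.

The RGD map is smooth and fixes these factors. Its derivative there is $I-\mu J^*J$ on the tangent space. Suppose we start on a curve whose velocity is an eigenvector of $J^*J$ with eigenvalue $\lambda>0$. Then the ratio in (c) tends to $|1-\mu\lambda|^t$ as the start approaches the fixed point. We exhibit two eigenvalues.

First, let $L(W_1)=e_3e_2^\top$ and $W_i=0$ for $i>1$. Then $J(W)=\kappa^{-1}e_3\circ e_1\circ\cdots\circ e_1\circ e_2$, and $J^*J(W)=\kappa^{-2}W$.

Second, let $L(W_i)=L(X_i^\star)\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ for $i<N$ and $W_N=0$. Then $\|W\|_\sigma^2=2(N-1)$. The $N-1$ nonzero terms of $J(W)$ coincide, and each has norm at least one. So the largest eigenvalue is at least $(N-1)/2$.

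If $\mu>4/(N-1)$, the largest eigenvalue gives $|1-\mu\lambda|>1$. Otherwise the eigenvalue $\kappa^{-2}$ gives the claimed bound. ∎

**Spectral initialization.** Let $N=3$, $d_i=\ell+1$, $\bar r=1$ and $m=(\ell+1)^3$. Define

$$\mathcal X^\star=e_1\circ e_1\circ e_1,\qquad\mathcal C=\ell^{-1/2}\sum_{j=2}^{\ell+1}e_2\circ e_j\circ e_j,\qquad\mathcal A(\mathcal Z)=\sqrt m\operatorname{vec}\big(\mathcal Z+2\langle\mathcal C,\mathcal Z\rangle\mathcal X^\star\big).$$

If $\mathcal Z$ has TT ranks at most $k$, its slice $\mathcal Z(2,:,:)$ has rank at most $k$. Hence $|\langle\mathcal C,\mathcal Z\rangle|\le\sqrt{k/\ell}\,\|\mathcal Z\|_F$, and $\delta_k\to0$ as $\ell\to\infty$ for each fixed $k$.

However, $\frac1m\mathcal A^*(y)=\mathcal X^\star+2\mathcal C$. The two nonzero rows of its first unfolding are orthogonal and have norms $1$ and $2$. The TT-SVD therefore selects $e_2$ as its first factor, and its error is at least $1$. This contradicts the bound quoted in Section 4.1. The argument in [15, Appendix C] applies the quasi-optimality of the TT-SVD in the restricted norm, whereas that property is a statement about the Frobenius norm.
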